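# A short proof of the representer theorem for M-estimates of location of fuzzy data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sinova, Gil and Van Aelst stated that the sample M-estimate of location of fuzzy numbers exists and is a weighted mean of the observations. Their theorem concerns the mid/spr $L^2$ metric and continuous non-decreasing losses $\rho$ for which $\rho'(x)/x$ is defined for $x>0$ and has a finite limit at $0$. This note proves it by differentiating one function of one real variable. The derivative gives the weights and, applied to a slightly perturbed loss, also gives existence. No Hilbert space embedding, Gâteaux differential, projection theorem or weak compactness is used. An example shows that all the unnormalized weights can vanish, so the proportionality in the theorem must allow a zero factor. This never happens for the Huber and Hampel losses.**

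***Index Terms*—existence of minimizers, fuzzy numbers, M-estimates, representer theorem.**

## I. INTRODUCTION

Imprecise observations, such as ratings and opinions, are often recorded as fuzzy numbers. Their usual summary is the Aumann-type mean (Puri and Ralescu [1]), which a single outlier can move arbitrarily far. Following Huber [2], Sinova, Gil and Van Aelst [3] proposed to minimize instead the average of a loss $\rho$ applied to the distances from the observations.

Their central result is a representer theorem [3, Theorem III-A.1] for the mid/spr $L^2$ metric. It concerns continuous non-decreasing losses for which $\phi(x)=\rho'(x)/x$ exists for $x>0$ and has a finite limit at $0$. It asserts that

- the M-estimate exists,
- it is a convex combination of the observations,
- the weights are proportional to the values of $\phi$ at the distances between the observations and the estimate.

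Two kinds of argument are available for assertions of this type.

- *Differentiation in a Hilbert space.* Kim and Scott [4, Lemma 1 and Theorem 1] compute the Gâteaux differential of the objective and obtain the weights as a necessary condition on a given minimizer. This is the closest earlier proof, and [3] adapts it to fuzzy data through an isometric embedding. Existence conditions in Hilbert spaces were later studied by Sinova *et al.* [5], and higher-dimensional fuzzy data are treated in [6].
- *Projection.* A candidate is replaced by its nearest point in the span or convex hull of the data, and one shows that the objective does not increase. See Schölkopf *et al.* [7] for spans and Bërdëllima [8, Lemma 4] for convex hulls. With compactness of the hull, this gives existence.

This note shows that a one-variable version of the first argument does the work of both. If $\phi>0$, a minimizer over *any* convex set containing the sample is a weighted mean of the sample. Apply this to the convex hull of the sample and one arbitrary competitor. The minimum there is attained, so some weighted mean of the sample is at least as good as the competitor. Adding $\varepsilon x^2$ to the loss removes the restriction $\phi>0$.

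The individual devices are familiar. Moving towards the reweighted mean is the step of Weiszfeld's algorithm [9], [10] and of iteratively reweighted least squares [4]. Writing the loss as a function of the squared distance is standard (see, e.g., Bavaud [11]). The vanishing quadratic term is a Tikhonov perturbation, and Bonnet-Weill *et al.* [12] use first-order conditions to locate quadratically regularized medians in a convex hull. The contribution here is to deduce existence from the formula for the weights, without leaving the space of fuzzy numbers.

Section II collects the notation and two elementary properties of the distance. Section III states and proves the theorem. Section IV compares the proof with the earlier arguments, and Section V contains final comments.

## II. FUZZY DATA AND THEIR CONVEX COMBINATIONS

**Definition II.1.** A (bounded) *fuzzy number* is a function $\tilde U:\mathbb R\to[0,1]$ for which all the sets
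$$\tilde U_\alpha=\{x:\tilde U(x)\ge\alpha\}\quad(0<\alpha\le1),\qquad \tilde U_0=\operatorname{cl}\{x:\tilde U(x)>0\}$$
are nonempty compact intervals. The set of fuzzy numbers is denoted by $\mathcal F_c^*(\mathbb R)$. The midpoint and half-length of $\tilde U_\alpha$ are denoted by $\operatorname{mid}\tilde U_\alpha$ and $\operatorname{spr}\tilde U_\alpha$.

Sums and scalar multiples are formed level by level with interval arithmetic. By *weights* we mean nonnegative numbers with sum $1$. For weights $v_1,\dots,v_k$, the *convex combination* $\tilde V=\sum_j v_j\cdot\tilde U_j$ is thus the fuzzy number determined by
$$\operatorname{mid}\tilde V_\alpha=\sum_j v_j\operatorname{mid}(\tilde U_j)_\alpha,\qquad \operatorname{spr}\tilde V_\alpha=\sum_j v_j\operatorname{spr}(\tilde U_j)_\alpha. \tag{1}$$
A set is *convex* if it is closed under convex combinations. By (1), the set $\operatorname{co}\{\tilde U_1,\dots,\tilde U_k\}$ of all convex combinations of $\tilde U_1,\dots,\tilde U_k$ is convex.

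### A. The distance

The distance used in [3] is due to Bertoluzza *et al.* [13].

**Definition II.2.** Fix $\theta>0$ and a probability measure $\varphi$ on $[0,1]$ with a density that is positive on $(0,1)$. The *mid/spr distance* $D=D_\theta^\varphi$ is given by
$$D^2(\tilde U,\tilde V)=\int_{[0,1]}\Big[(\operatorname{mid}\tilde U_\alpha-\operatorname{mid}\tilde V_\alpha)^2+\theta\,(\operatorname{spr}\tilde U_\alpha-\operatorname{spr}\tilde V_\alpha)^2\Big]\,d\varphi(\alpha).$$

The endpoints of the levels are bounded, monotone and left-continuous on $(0,1]$. Hence $D$ is finite, and $D(\tilde U,\tilde V)=0$ only if $\tilde U=\tilde V$.

### B. Two properties of the distance

**(P1)** *For fixed fuzzy numbers, $D^2(\tilde U,\sum_j v_j\cdot\tilde U_j)$ is a polynomial in the weights $v_j$.*

This follows by inserting (1) into Definition II.2 and expanding the squares.

**(P2)** *If $\tilde m=\sum_i w_i\cdot\tilde x_i$ is a convex combination and $\tilde g_t=(1-t)\cdot\tilde g+t\cdot\tilde m$ with $0\le t\le1$, then*
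$$\sum_i w_iD^2(\tilde x_i,\tilde g_t)=\sum_i w_iD^2(\tilde x_i,\tilde m)+(1-t)^2D^2(\tilde g,\tilde m).$$

This is the usual decomposition into variance and squared bias. For real numbers, square $x_i-g_t=(x_i-m)+(1-t)(m-g)$ and average with the weights $w_i$. The cross term disappears because $\sum_i w_i(x_i-m)=0$. By (1), the real identity applies to the midpoints and to the half-lengths at every level, and integration gives (P2).

## III. M-ESTIMATES OF LOCATION AS WEIGHTED MEANS

Fix a sample $\tilde x_1,\dots,\tilde x_n\in\mathcal F_c^*(\mathbb R)$ with $n\ge1$. The results hold for every such sample, so the random mechanism producing it plays no role.

**Definition III.1.** Given a loss $\rho:[0,\infty)\to\mathbb R$, an *M-estimate of location* is a minimizer over $\mathcal F_c^*(\mathbb R)$ of
$$J(\tilde g)=\sum_{i=1}^n\rho\big(D(\tilde x_i,\tilde g)\big).$$

**Definition III.2.** A loss $\rho$ is *admissible* if it is continuous and non-decreasing on $[0,\infty)$, differentiable on $(0,\infty)$, and $\phi(x)=\rho'(x)/x$ has a finite limit $\phi(0)$ as $x\downarrow0$. In this case $\phi\ge0$, and we write
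$$\lambda(\tilde g)=\sum_{i=1}^n\phi\big(D(\tilde x_i,\tilde g)\big).$$

Every loss allowed in [3, Theorem III-A.1] is admissible. The further conditions $\rho(0)=0$ and $\lim_{x\to0}\rho(x)/x=0$ listed there will not be needed.

### A. The representer theorem

**Theorem III-A.1.** *Let $\rho$ be admissible.*

*i) There exist an M-estimate $\tilde g$ and weights $w_1,\dots,w_n$ such that*
$$\tilde g=\sum_{i=1}^n w_i\cdot\tilde x_i\qquad\text{and}\qquad \phi\big(D(\tilde x_i,\tilde g)\big)=\lambda(\tilde g)\,w_i\quad(i=1,\dots,n). \tag{2}$$

*ii) Every M-estimate $\tilde g$ with $\lambda(\tilde g)>0$ satisfies*
$$\tilde g=\sum_{i=1}^n\frac{\phi\big(D(\tilde x_i,\tilde g)\big)}{\lambda(\tilde g)}\cdot\tilde x_i. \tag{3}$$

Part i) is the theorem of [3], with the relation $w_i\propto\phi(D(\tilde x_i,\tilde g))$ written as an equation. For the usual losses, the factor $\lambda(\tilde g)$ is automatically positive.

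**Proposition III-A.1.** *Let $\rho$ be admissible and non-constant, and suppose that $\phi(x)>0$ whenever $\rho(x)<\sup\rho$. Then every M-estimate $\tilde g$ has $\lambda(\tilde g)>0$, and hence satisfies (3).*

This covers Huber's loss with parameter $a>0$, for which $\phi(x)=a/\max\{a,x\}$. It also covers Hampel's loss with parameters $0<a<b<c$ and Tukey's biweight loss with cutoff $c>0$. For both, $\phi$ is positive on $[0,c)$ and $\rho$ is constant on $[c,\infty)$.

For general losses, the case $\lambda(\tilde g)=0$ does occur under the hypotheses of [3].

**Example III.1.** Take $\rho(x)=(\max\{x-1,0\})^2$, and identify real numbers with their indicator functions. For the sample $(-1,1)$, property (P2) with $t=0$ gives
$$D^2(-1,\tilde g)+D^2(1,\tilde g)=2+2D^2(\tilde g,0).$$
Now $J(\tilde g)=0$ exactly when both distances on the left are at most $1$, that is, when $\tilde g=0$. So $0$ is the unique M-estimate, and both values of $\phi$ are $\phi(1)=0$. Relation (2) holds with $w_1=w_2=1/2$, but no constant $\kappa$ gives $w_i=\kappa\,\phi(D(\tilde x_i,0))$. The statement in [3] would therefore be false if $\propto$ required a nonzero factor.

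For the same loss and the one-point sample $(0)$, the number $1$ is an M-estimate that is not a convex combination of the sample. Thus part i) cannot be asserted for every M-estimate.

### B. Proofs

The theorem follows from part ii) once that part is proved for an arbitrary convex set containing the sample.

**Lemma III-B.1.** *Let $\rho$ be admissible, and let $C\subseteq\mathcal F_c^*(\mathbb R)$ be a convex set containing the sample. If $\tilde g$ minimizes $J$ over $C$ and $\lambda(\tilde g)>0$, then (3) holds.*

*Proof.* Put $\lambda=\lambda(\tilde g)$, $w_i=\phi(D(\tilde x_i,\tilde g))/\lambda$ and $\tilde m=\sum_i w_i\cdot\tilde x_i$. For $0\le t\le1$, the point $\tilde g_t=(1-t)\cdot\tilde g+t\cdot\tilde m$ lies in $C$, and $q_i(t)=D^2(\tilde x_i,\tilde g_t)$ is a polynomial by (P1).

The function $h(s)=\rho(\sqrt s)$ has derivative $h'(s)=\phi(\sqrt s)/2$ on $[0,\infty)$. At $s=0$ this is a right derivative, and the formula follows from the mean value theorem. Since $J(\tilde g_t)=\sum_i h(q_i(t))$ is smallest at $t=0$, the chain rule and (P2) give
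$$0\le\frac{d}{dt}J(\tilde g_t)\Big|_{t=0^+}=\frac\lambda2\sum_{i=1}^n w_i\,q_i'(0)=-\lambda\,D^2(\tilde g,\tilde m).$$
Hence $\tilde g=\tilde m$. ∎

*Proof of Theorem III-A.1.* Part ii) is the lemma with $C=\mathcal F_c^*(\mathbb R)$.

For part i), note first that for any continuous loss the objective attains a minimum on the convex hull of finitely many fuzzy numbers. Indeed, by (P1) it is a continuous function of the weights, which range over a compact simplex. Let $\tilde g$ minimize $J$ over $K=\operatorname{co}\{\tilde x_1,\dots,\tilde x_n\}$.

Take any $\tilde U\in\mathcal F_c^*(\mathbb R)$ and $\varepsilon>0$. The loss $\rho(x)+\varepsilon x^2$ is admissible, with $\phi+2\varepsilon>0$ in place of $\phi$. Let $\tilde y$ minimize its objective $J_\varepsilon$ over $\operatorname{co}\{\tilde x_1,\dots,\tilde x_n,\tilde U\}$. The lemma, applied to this loss, gives $\tilde y\in K$. Therefore
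$$J(\tilde g)\le J(\tilde y)\le J_\varepsilon(\tilde y)\le J_\varepsilon(\tilde U)=J(\tilde U)+\varepsilon\sum_{i=1}^nD^2(\tilde x_i,\tilde U). \tag{4}$$
Letting $\varepsilon\downarrow0$ gives $J(\tilde g)\le J(\tilde U)$, so $\tilde g$ is an M-estimate.

If $\lambda(\tilde g)>0$, part ii) provides the weights in (2). If $\lambda(\tilde g)=0$, every $\phi(D(\tilde x_i,\tilde g))$ is zero, and any weights representing $\tilde g\in K$ satisfy (2). ∎

*Proof of Proposition III-A.1.* If $\lambda(\tilde g)=0$, every term of $J(\tilde g)$ equals $M=\sup\rho$, which is then finite. Since $\rho$ is non-decreasing and non-constant, $\rho(0)<M$. Thus
$$J(\tilde x_1)\le\rho(0)+(n-1)M<nM=J(\tilde g),$$
and $\tilde g$ is not an M-estimate. ∎

## IV. COMPARATIVE ANALYSIS OF THE PROOFS

The argument of [4] starts from a minimizer, so it does not by itself prove existence. The simplest complete proof that I can assemble from the literature combines the embedding used in [3], projection onto the convex hull as in [8], and the differential computed in [4]. Table I compares that proof with the present one. I have not consulted the supplementary material of [3] or the proofs in [5] and [6], and the table does not describe them.

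**TABLE I. Ingredients of the two proofs**

| Task | Proof assembled from [3], [4], [8] | Section III-B |
|---|---|---|
| Setting | Isometric embedding into a Hilbert space | Expansion of real squares, (P1) and (P2) |
| Weights | Gâteaux differential in all directions, with separate cases for zero and nonzero residuals | One derivative along one segment of fuzzy numbers |
| Minimum over $K$ | Compactness of a simplex | Compactness of a simplex |
| Passage from $K$ to the whole space | Nearest-point projection and the inequality showing that it increases no distance to a point of $K$ | The lemma for the weights again, through (4) |

The main saving is in the last row, since existence no longer needs a geometric theorem of its own. The embedding becomes unnecessary because the only variation used stays among the fuzzy numbers, so no two of them are ever subtracted.

**Remark IV.1.** For the losses of Proposition III-A.1, including those of Huber and Hampel, the perturbation can also be omitted. The proof of that proposition only compares $\tilde g$ with $\tilde x_1$, so it shows that $\lambda>0$ at a minimizer over any set containing the sample. One may then take $\varepsilon=0$ in (4).

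## V. CONCLUDING REMARKS

For every admissible loss, convex or not and bounded or not, the existence and the form of the M-estimate follow from the same lemma. Continuity of $\rho'$ on $(0,\infty)$ is not required, and uniqueness of the estimate is neither assumed nor claimed.

Apart from the rules for convex combinations, the proof uses only (P1), (P2) and the fact that $D$ separates points. These hold in every convex subset of a real inner product space. Theorem III-A.1 is therefore valid in any such set, closed or not and without completeness, with the same proof. This includes the kernel setting of [4] and the functional data of [5].

## REFERENCES

[1] M. L. Puri and D. A. Ralescu, "Fuzzy random variables," *J. Math. Anal. Appl.*, vol. 114, pp. 409–422, 1986.

[2] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[3] B. Sinova, M. Á. Gil and S. Van Aelst, "M-estimates of location for the robust central tendency of fuzzy data," *IEEE Trans. Fuzzy Syst.*, vol. 24, no. 4, pp. 945–956, 2016.

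[4] J. Kim and C. D. Scott, "Robust kernel density estimation," *J. Mach. Learn. Res.*, vol. 13, pp. 2529–2565, 2012. Results are numbered as in arXiv:1107.3133.

[5] B. Sinova, G. González-Rodríguez and S. Van Aelst, "M-estimators of location for functional data," *Bernoulli*, vol. 24, no. 3, pp. 2328–2357, 2018.

[6] B. Sinova, S. Van Aelst and P. Terán, "M-estimators and trimmed means: from Hilbert-valued to fuzzy set-valued data," *Adv. Data Anal. Classif.*, vol. 15, pp. 267–288, 2021.

[7] B. Schölkopf, R. Herbrich and A. J. Smola, "A generalized representer theorem," in *Computational Learning Theory (COLT 2001)*. Berlin: Springer, 2001, pp. 416–426.

[8] A. Bërdëllima, "Compact sets and the closure of their convex hulls in CAT(0) spaces," arXiv:2109.06002, 2021.

[9] E. Weiszfeld, "Sur le point pour lequel la somme des distances de $n$ points donnés est minimum," *Tôhoku Math. J.*, vol. 43, pp. 355–386, 1937.

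[10] H. W. Kuhn, "A note on Fermat's problem," *Math. Programming*, vol. 4, pp. 98–107, 1973.

[11] F. Bavaud, "Robust estimation through Schoenberg transformations," arXiv:1102.4359, 2011.

[12] B. Bonnet-Weill, M. Tacchi-Bénard and N. Zaupa, "Quadratically regularized medians in metric and Wasserstein spaces," arXiv:2611.23545, 2026.

[13] C. Bertoluzza, N. Corral and A. Salas, "On a new class of distances between fuzzy numbers," *Mathware Soft Comput.*, vol. 2, pp. 71–84, 1995.
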